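\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Val}{\mathcal V}
\newcommand{\T}{\mathcal T}

\title{Feedback Control of Systems Driven by Mixed Fractional Brownian Motion:\\
A Maximum Principle for $H>3/4$ and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems driven by a Brownian motion and a fractional Brownian motion with Hurst parameter $H>1/2$. The control enters the fractional coefficient, and the controller observes the state but not the noises. Suppose that the noises are independent, $H>3/4$, the control set is compact, the coefficients are bounded, and the Brownian coefficient is Lipschitz and uniformly invertible. Then every measurable feedback has a state process, obtained as a Wong--Zakai limit in total variation. For continuous data with Lipschitz coefficients, an optimal relaxed control exists. We prove a maximum principle which consists of one pointwise condition and needs no H\"older or Malliavin regularity of the control. It is global if the Brownian coefficient is uncontrolled. Otherwise it is local, for smooth data and a convex control set. For a scalar linear quadratic problem with horizon $T$ and control weight $R$, we find a phase transition. The value is zero and is not attained if $H\le3/4$, or if the Brownian motion has nonzero correlation with the underlying Brownian motion of the fractional noise. In the remaining case the value is positive, and it is asymptotic to $T(2R)^{2/3}(4H-3)^{1/3}$ as $H\downarrow3/4$.
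\end{abstract}

\noindent\textbf{Keywords:} maximum principle, mixed fractional Brownian motion, feedback control, backward stochastic Volterra equation, linear quadratic control, phase transition

\noindent\textbf{MSC Classification:} 60G22, 93E20, 93E11

\section{Introduction}

Fix $T>0$ and $H\in(1/2,1)$. An $m$-dimensional fractional Brownian motion $B^H$ has independent, continuous, centered Gaussian components, each with covariance $\int_0^t\int_0^s\phi(t',s')\,ds'dt'$, where
\[
\phi(t,s)=H(2H-1)|t-s|^{2H-2}.
\]
With a constant $c_H>0$, it is represented through its underlying Brownian motion $B$ as
\begin{equation}\label{MG}
B^H_t=\int_0^tZ_H(t,s)\,dB_s,\qquad
Z_H(t,s)=c_H\int_s^t(\tau/s)^{H-\frac12}(\tau-s)^{H-\frac32}\,d\tau .
\end{equation}

Linear quadratic (LQ in short) problems with fractional noise are treated by Hu and Zhou \cite{HZ} and by Duncan and Pasik-Duncan \cite{DP}. Han, Hu and Song \cite{HHS} derive a maximum principle for nonlinear systems with H\"older continuous controls. Han and Li \cite{HL} consider systems driven by both $B^H$ and $B$. They look for a necessary condition made of a single equality, for Malliavin differentiable controls adapted to the noise. Han, Hu and Li \cite{HHL} develop dynamic programming when the fractional coefficient is uncontrolled.

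A control in the fractional coefficient is a well known source of trouble. Mazliak and Nourdin \cite{MN} obtain optimal controls in this case only within classes of regular functions. Diehl, Friz and Gassiat \cite{DFG} observe that the pathwise problem degenerates, and Allan and Cohen \cite{AC} repair it by penalizing irregular controls. For adapted controls, the arbitrage of Rogers \cite{Ro} points to the same obstruction. On the other hand, Cheridito \cite{Ch} proves that the sum of $B^H$ and an independent Brownian motion is equivalent in law to a Brownian motion exactly when $H>3/4$. Cai, Chigansky and Kleptsyna \cite{CCK} recover this by linear filtering. For nonlinear mixed equations, Guerra and Nualart \cite{GN} treat smooth coefficients. Bugini, Coghi, L\^e and Ling \cite{BCLL} prove weak well-posedness when the fractional coefficient is Sobolev in space and H\"older in time. These results do not cover measurable feedbacks.

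In this paper, we consider the state equation and cost function
\begin{gather}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t+\gamma(t,X_t,u_t)\,dB^H_t,\qquad X_0=x_0,\label{state}\\
J(u)=\E\Big[\int_0^Tf(t,X_t,u_t)\,dt+g(X_T)\Big],\label{cost}
\end{gather}
where $W$ is a Brownian motion. The equation has the form studied in \cite{HL}, but the information is different: our controller knows only the past states and its own past actions. We ask when this problem has a Pontryagin theory with no regularity imposed on the control.

Let $W$ and $B^H$ be independent and $H>3/4$. Assume that the control set is compact, that $b,\sigma,\sigma^{-1},\gamma$ are bounded, that $\sigma$ is Lipschitz in $x$, and that the costs have polynomial growth. We show that the laws of the state under polygonal approximations of $B^H$ converge in total variation, uniformly over all measurable controls, and that the limit solves \eqref{state} (Theorem \ref{T1}). For continuous data with Lipschitz coefficients, an optimal relaxed control exists (Theorem \ref{T2}). When $\sigma$ is uncontrolled, an optimal control minimizes an explicit Hamiltonian over the control set, which need not be convex (Theorem \ref{T3}). When all three coefficients are controlled, the data are smooth and the control set is convex, the first order condition is one variational inequality, hence one equality at interior points (Theorem \ref{T4}).

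We then show that a phase transition occurs at the boundary of this range (Theorem \ref{T5}). Consider
\[
dX_t=dW_t+u_t\,dB^H_t,\qquad X_0=0,\qquad |u_t|\le1,\qquad J(u)=\E\int_0^T(X_t^2+Ru_t^2)\,dt,
\]
where $R>0$ and $W$ has correlation $\rho$ with $B$. The infimum $\Val(H,\rho)$ over piecewise constant feedbacks is positive if and only if $\rho=0$ and $H>3/4$. Moreover,
\[
\Val(H,0)\sim T\,(2R)^{2/3}\,(4H-3)^{1/3}\qquad\text{as }H\downarrow3/4 .
\]

The main difficulty is that the state is not Gaussian and the control changes what is learned about the noise. The classical theory of partial observation \cite{FP,Be} starts from the likelihood of the observation given the signal. Here this likelihood does not exist, since the paths of $B^H$ are not absolutely continuous. We show that the conditionally Gaussian filter of Liptser and Shiryaev \cite{LS} nevertheless survives when the smoothing of $B^H$ is removed, with estimates uniform in the control. Differentiating this filter leads to a backward stochastic Volterra equation, of the type studied by Yong \cite{Yo}, as the adjoint equation. In the LQ problem, an operator bound converts the quadratic cost of the control into a proportional cost of the drift it creates, and a Wiener chaos construction shows that this bound is asymptotically attained. The constant then comes from the ergodic singular control problem solved by Karatzas \cite{Ka}.

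The paper is arranged as follows. Section 2 contains the estimates for the filter. In Section 3 we construct the state process and prove existence. Section 4 gives the adjoint equation and the maximum principle, and Section 5 treats the LQ case.

\section{Preliminaries}

In Sections 2--4 we assume $H\in(3/4,1)$ and write $\eta=4H-3$. Fix $k_0>2/\eta$. By H\"older's inequality,
\begin{equation}\label{holder}
\sup_{t\le T}\int_0^T|t-s|^{4H-4}|e(s)|\,ds\le C\|e\|_{L^{k_0/2}(0,T)} .
\end{equation}
Let $B^N$ be the polygonal interpolation of $B^H$ on the grid $\{jT/N\}$, and let $\xi^N$ be its derivative. Each component of $\xi^N$ has covariance $\phi_N$, the average of $\phi$ over the squares of the grid. Put $\phi_\infty=\phi$. For $N\le\infty$,
\begin{equation}\label{phiN}
0\le\phi_N(t,s)\le C|t-s|^{2H-2},\qquad
\sup_t\|\phi_N(t,\cdot)-\phi(t,\cdot)\|_{L^2(0,T)}\le CN^{-\eta/2}.
\end{equation}
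Indeed, $\phi_N\le(T/N)^{2H-2}$, which suffices for $|t-s|\le4T/N$. Elsewhere the mean value theorem gives $|\phi_N-\phi|\le CN^{-1}|t-s|^{2H-3}$.

Let $\psi=\phi_N$ with $N\le\infty$. Denote by $\Psi$ the nonnegative operator on $L^2=L^2([0,T];\R^m)$ with kernel $\psi$, and by $\psi_s:\R^m\to L^2$ the map $y\mapsto\psi(\cdot,s)y$. A bounded Borel function $c$ with values in the nonnegative symmetric $m\times m$ matrices acts on $L^2$ by multiplication. Define
\begin{gather*}
A^c=c^{1/2}(I+c^{1/2}\Psi c^{1/2})^{-1}c^{1/2}=c(I+\Psi c)^{-1},\\
\Sigma^c(t,s)=\psi(t,s)I-\psi_t^*A^c\psi_s\qquad(t\ne s).
\end{gather*}
Then $0\le A^c\le\|c\|_\infty I$, $\Sigma^c(t,s)^\top=\Sigma^c(s,t)$, and
\begin{equation}\label{column}
\Sigma^c(\cdot,s)=(I-\Psi A^c)\psi_s=(I+\Psi c)^{-1}\psi_s .
\end{equation}
In this section, constants depend only on $H$, $T$, the dimensions and the uniform bounds of the data. In particular, they do not depend on $N$.

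\begin{lemma}\label{L1}
We have $|\Sigma^c(t,s)|\le C|t-s|^{2H-2}$ and
\begin{equation}\label{resolvent}
\Sigma^{c'}(t,s)-\Sigma^c(t,s)=-\int_0^T\Sigma^{c'}(t,\tau)(c'_\tau-c_\tau)\Sigma^c(\tau,s)\,d\tau .
\end{equation}
This difference is bounded by $C\|c'-c\|_{L^{k_0}(0,T)}$. Replacing $\psi=\phi$ by $\psi=\phi_N$ changes $\psi_t^*A^c\psi_s$ by at most $CN^{-\eta/2}$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{phiN} and $\sup_s\|\psi_s\|\le C$. The identity
\[
A^{c'}-A^c=(I+c'\Psi)^{-1}(c'-c)(I+\Psi c)^{-1}
\]
and \eqref{column} give \eqref{resolvent}, and \eqref{holder} bounds its right side. If $\widetilde A^c$ is built from another operator $\widetilde\Psi$, then $\widetilde A^c-A^c=-\widetilde A^c(\widetilde\Psi-\Psi)A^c$. So the last assertion follows from \eqref{phiN}.
\end{proof}

A \emph{reference space} is a filtered probability space $(\Omega,\F_T,(\F_t),\Q)$, satisfying the usual conditions, with an $(\F_t)$-Brownian motion $Y$ of some dimension $d'$. We write $\|\cdot\|_k$ for the norm of $L^k(dt\otimes\Q)$. A \emph{coefficient} is a bounded progressive process $\kappa=(a,h)$ with values in $\R^{d'}\times\R^{d'\times m}=\R^{d'\times(1+m)}$. Given $\kappa$ and $N\le\infty$, put
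\[
c=h^\top h,\qquad \Sigma_s=\Sigma^{c\mathbf 1_{[0,s]}},\qquad K(t,s)=\Sigma_s(t,s)\quad(s<t).
\]
Note that $\Sigma_s$ and $K(t,s)$ are $\F_s$-measurable. Consider the filter equation
\begin{equation}\label{filter}
\theta_t=a_t+h_t\beta_t,\qquad
\beta_t=\int_0^tK(t,s)h_s^\top\,d\nu_s,\qquad
\nu_t=Y_t-\int_0^t\theta_s\,ds,
\end{equation}
and define
\[
L^{\kappa,N}_t=\exp\Big(\int_0^t\theta_s\cdot dY_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad L^\kappa=L^{\kappa,\infty}.
\]
Stochastic integrals depending on a parameter are taken in jointly measurable versions.

\begin{lemma}\label{L2}
\begin{enumerate}
\item[(i)] Equation \eqref{filter} has a unique progressive solution $\theta$ with square integrable paths. The process $L=L^{\kappa,N}$ is a martingale, so $\nu$ is a Brownian motion under $\PP=L_T\Q$. Under both $\Q$ and $\PP$, the $L^k$ norms of $\theta_t$ and $\beta_t$ are at most $C\sqrt k$ for all $t$ and $k\ge2$. There is a constant $\delta>0$ such that $\EQ L_T^{1+\delta}\le C$.
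\item[(ii)] There is a constant $k<\infty$ such that, for coefficients $\kappa,\kappa'$ and $N\le\infty$,
\[
\EQ\big|L^{\kappa',N}_T-L^{\kappa}_T\big|\le C\big(\|\kappa'-\kappa\|_k+N^{-\eta/2}\big).
\]
\item[(iii)] Let $N<\infty$, and let $\E_B$ denote integration over a copy of $B^H$ independent of $\F_T$. Then
\[
L_T^{\kappa,N}=\E_B\exp\Big(\int_0^T(a_t+h_t\xi^N_t)\cdot dY_t-\frac12\int_0^T|a_t+h_t\xi^N_t|^2dt\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put
\begin{equation}\label{V}
(Vx)_t=h_t\int_0^tK(t,s)h_s^\top x_s\,ds,\qquad G_t=\int_0^tK(t,s)h_s^\top dY_s .
\end{equation}
Then \eqref{filter} reads $(I+V)\theta=a+hG$. The kernel of $V$ is bounded by $C(t-s)^{2H-2}$. So the Neumann series converges pathwise, and there is a deterministic $\varrho\in L^1(0,T)$ with
\begin{equation}\label{neumann}
|((I+V)^{-1}x)_t|\le|x_t|+\int_0^t\varrho(t-s)|x_s|\,ds .
\end{equation}
This gives existence and uniqueness. Since $\int_0^t|K(t,s)|^2ds\le C$, we have $\|G_t\|_{L^k(\Q)}\le C\sqrt k$. By Minkowski's inequality, the same bound holds for $\theta_t$ and $\beta_t$.

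Hence $\EQ e^{\lambda|\theta_t|^2}\le2$ for a constant $\lambda>0$. By Jensen's inequality, Novikov's condition holds on every interval of length at most $2\lambda$, so $L$ is a martingale. The moment bounds under $\PP$ follow directly from \eqref{filter}, and we decrease $\lambda$ so that also $\E_\PP e^{\lambda|\theta_t|^2}\le2$. If $\delta+2\delta^2\le\lambda/T$, the Cauchy--Schwarz inequality gives
\[
\EQ L_T^{1+\delta}=\E_\PP\exp\Big(\delta\int_0^T\theta\cdot d\nu+\frac\delta2\int_0^T|\theta|^2dt\Big)
\le\Big(\E_\PP\, e^{(\delta+2\delta^2)\int_0^T|\theta|^2dt}\Big)^{1/2}\le\sqrt2 .
\]

(ii) Let primed objects correspond to $(\kappa',N)$ and unprimed ones to $(\kappa,\infty)$. Set $\Xi(t,s)=K'(t,s)h_s'^\top-K(t,s)h_s^\top$. Subtracting the two filter equations, we get
\begin{equation}\label{difference}
\big((I+V)(\theta'-\theta)\big)_t=a'_t-a_t+(h'_t-h_t)\beta'_t+h_t\int_0^t\Xi(t,s)(dY_s-\theta'_sds).
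\end{equation}
By Lemma \ref{L1}, \eqref{holder} and \eqref{phiN}, we have pathwise
\[
\sup_t\|\Xi(t,\cdot)\|_{L^2(0,t)}\le C\big(\|h'-h\|_{L^{k_0}(0,T)}+N^{-\eta/2}\big).
\]
The Burkholder--Davis--Gundy and H\"older inequalities, together with \eqref{neumann}, yield
\[
\|\theta'-\theta\|_j\le C_j\big(\|\kappa'-\kappa\|_{2j}+N^{-\eta/2}\big),\qquad j\ge k_0 .
\]
Also $\|\log L'_T-\log L_T\|_{L^j(\Q)}\le C_j\|\theta'-\theta\|_{2j}$. The claim now follows from H\"older's inequality, the $L^{1+\delta}$ bound and
\begin{equation}\label{log}
|L'_T-L_T|\le(L'_T+L_T)\,|\log L'_T-\log L_T| .
\end{equation}

(iii) This is the finite dimensional conditionally Gaussian filter of \cite{LS}, and we verify it directly. Write $\xi^N_t=e_t\zeta$, where $\zeta$ is a standard Gaussian vector and $e$ is a deterministic matrix function, constant on the grid intervals, with $e_te_s^\top=\phi_N(t,s)I$. Put
\[
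y_t=\int_0^te_s^\top h_s^\top(dY_s-a_sds),\qquad
\Gamma_t=\Big(I+\int_0^te_s^\top c_se_s\,ds\Big)^{-1}.
\]
With $t$ in place of $T$, the Gaussian integral in (iii) equals
\begin{equation}\label{gauss}
\bar L_t=(\det\Gamma_t)^{1/2}\exp\Big(\int_0^ta\cdot dY-\frac12\int_0^t|a|^2ds+\frac12\,y_t\cdot\Gamma_ty_t\Big).
\end{equation}
Let $\bar\theta_t=a_t+h_te_t\Gamma_ty_t$. It\^o's formula gives
\[
d\log\bar L_t=\bar\theta_t\cdot dY_t-\tfrac12|\bar\theta_t|^2dt,\qquad
d(\Gamma_ty_t)=\Gamma_te_t^\top h_t^\top(dY_t-\bar\theta_tdt).
\]
Let $\mathsf e$ be the map $\zeta\mapsto e_\cdot\zeta\in L^2$. Then $\Psi=\mathsf e\mathsf e^*$ and $\psi_s=\mathsf e\,e_s^\top$, which gives $\psi_t^*A^{c\mathbf 1_{[0,s]}}\psi_s=e_t(I-\Gamma_s)e_s^\top$. Therefore $K(t,s)=e_t\Gamma_se_s^\top$. So $\bar\theta$ solves \eqref{filter}, and $\bar L=L^{\kappa,N}$.
\end{proof}

\section{The Control System}

In this section and the next, $X$ and $W$ are $d$-dimensional, $W$ is independent of $B^H$, and $H>3/4$. The control takes values in a compact subset $U$ of a Euclidean space. We use the following conditions, with all bounds uniform in $(t,u)$.
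\begin{enumerate}
\item[(H1)] The data $b,\sigma,\gamma,f,g$ are Borel, and continuous in $u$. The functions $b,\sigma,\sigma^{-1},\gamma$ are bounded, $\sigma$ is Lipschitz in $x$, and $f,g$ have polynomial growth in $x$.
\item[(H2)] The data are jointly continuous, and $b,\gamma$ are Lipschitz in $x$.
\item[(H3)] The set $U$ is convex, and the data are continuously differentiable in $(x,u)$. The derivatives of $b,\sigma,\gamma$ are bounded, and those of $f,g$ have polynomial growth.
\end{enumerate}
Denote
\[
\kappa(t,x,u)=\big(a(t,x,u),h(t,x,u)\big)=\big(\sigma^{-1}b,\sigma^{-1}\gamma\big)(t,x,u).
\]
The information of the controller is carried by $Y=\int\sigma^{-1}(t,X_t,u_t)\,dX_t$. So we take the $d$-dimensional Wiener space as reference space, with coordinate process $Y$ and its augmented filtration. The admissible set $\U$ consists of \emph{all} progressive $U$-valued processes on this space. For $u\in\U$, let $X$ be the strong solution under $\Q$ of
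\begin{equation}\label{XY}
dX_t=\sigma(t,X_t,u_t)\,dY_t,\qquad X_0=x_0,
\end{equation}
and put $\kappa^u_t=(a_t,h_t)=\kappa(t,X_t,u_t)$. These are nonanticipating functionals of $Y$. If $\sigma$ does not depend on $u$, then $X$ and $Y$ generate the same filtration, and $\U$ is exactly the set of measurable feedbacks of the past of the state.

Replacing $B^H$ by $B^N$ turns \eqref{state} into \eqref{XY} together with
\begin{equation}\label{WZ}
dY_t=a_t\,dt+h_t\,dB^N_t+dW_t,\qquad Y_0=0 .
\end{equation}
Given $B^H$, the drift in \eqref{WZ} is bounded. By Girsanov's theorem, there is a weak solution, unique in law, in which $W$ is a Brownian motion for $\mathcal G_t=\sigma(B^H)\vee\sigma(Y_s,W_s:s\le t)$. Let $\mathbf P_N$ be the law of $(Y,W,B^H)$.

\begin{theorem}\label{T1}
Let $H>3/4$, let {\rm(H1)} hold, and let $u\in\U$. The following hold with constants $C,k$ independent of $u$.
\begin{enumerate}
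\item[(i)] $\mathbf P_N$ converges weakly to a law $\mathbf P$ whose $Y$-marginal is $\PP^u=L_T^{\kappa^u}\Q$. The $Y$-marginals, and hence the laws of $(X,u)$, converge in total variation with error at most $CN^{-(2H-3/2)}$.
\item[(ii)] Under $\mathbf P$, the Riemann sums of bounded $(\F_t)$-adapted step processes $e$ satisfy
\begin{equation}\label{integrator}
\mathbf E\sup_{t\le T}\Big|\int_0^te_s\,dB^H_s\Big|^2\le C\|e\|_k^2 .
\end{equation}
So the integral extends by continuity to all bounded $(\F_t)$-progressive processes.
\item[(iii)] Under $\mathbf P$, the process $B^H$ is a fractional Brownian motion, $W$ is a $(\mathcal G_t)$-Brownian motion, and \eqref{state} holds. In the filtration $(\F_t)$,
\[
dX_t=\big(b(t,X_t,u_t)+\gamma(t,X_t,u_t)\beta_t\big)dt+\sigma(t,X_t,u_t)\,d\nu_t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{L2}(iii), the $Y$-marginal of $\mathbf P_N$ is $L_T^{\kappa^u,N}\Q$. So Lemma \ref{L2}(ii) gives the total variation bound. The other two marginals are fixed, hence $(\mathbf P_N)$ is tight. Let $\mathbf P$ be a limit point. The law of $B^H$ and the $(\mathcal G_t)$-Brownian property of $W$ pass to the limit. Since the $Y$-marginals converge in total variation, the convergence also holds jointly with any Borel functional of $Y$ with values in a separable Banach space. To see this, approximate the functional in measure by continuous ones.

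To estimate the integral, we add a fictitious observation. Under $\mathbf P_N$, let $W'$ be an independent $m$-dimensional Brownian motion and put $Y'=W'+B^N$. Then $(Y,Y')$ solves an equation of the form \eqref{WZ} in dimension $d+m$, with coefficients $\binom a0$ and $\binom hI$. By Lemma \ref{L2}, $dY'=\beta'dt+d\nu'$, where $\nu'$ is a Brownian motion in the filtration of $(Y,Y')$ and $\sup_t\mathbf E_N|\beta'_t|^4\le C$. For a bounded step process $e$ adapted to $Y$,
\[
\int_0^te\,dB^N=\int_0^te\beta'\,ds+\int_0^te\,d\nu'-\int_0^te\,dW' .
\]
Each of the last two terms is an It\^o integral, in its own filtration. By the inequalities of Doob and H\"older and the $L^{1+\delta}$ bound,
\begin{equation}\label{integratorN}
\mathbf E_N\sup_{t\le T}\Big|\int_0^te\,dB^N\Big|^2\le C\Big(\mathbf E_N\int_0^T|e|^4dt\Big)^{1/2}\le C\|e\|_k^2 .
\end{equation}
By Fatou's lemma, this extends to bounded progressive $e$. For step processes we may let $N\to\infty$, because $B^N\to B^H$ uniformly. This proves \eqref{integrator}.

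Choose uniformly bounded adapted step processes $h^j$ with $\|h^j-h\|_k\to0$. Apply \eqref{integratorN} to $h-h^j$, use \eqref{WZ}, and pass to the limit. We obtain
\[
\mathbf E\sup_{t\le T}\Big|Y_t-W_t-\int_0^ta\,ds-\int_0^th^j\,dB^H\Big|^2\le C\|h-h^j\|_k^2 .
\]
Thus $Y=W+\int a\,dt+\int h\,dB^H$ under $\mathbf P$. It follows that
\[
\int e\,dY=\int e\,dW+\int ea\,dt+\int eh\,dB^H
\]
for adapted step processes $e$, and by continuity for bounded progressive $e$. The choice $e_t=\sigma(t,X_t,u_t)$ gives \eqref{state}. The last formula of (iii) follows from \eqref{XY} and \eqref{filter}.

It remains to show that the limit point is unique. For a deterministic step function $\lambda$, put
\[
\chi(t)=\int_0^T\phi(t,s)\lambda(s)\,ds,\qquad
\Theta=\exp\Big(\int_0^T\lambda\cdot dB^H-\frac12\int_0^T\lambda\cdot\chi\,dt\Big).
\]
Weighting the law of $B^H$ by $\Theta$ shifts $\xi^N$ by the averages $\chi_N$ of $\chi$ over the grid intervals, and $\chi_N\to\chi$ uniformly. For bounded continuous $F$, Lemma \ref{L2} gives
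\[
\mathbf E_N[F(Y)\Theta]=\EQ\big[F(Y)L_T^{(a+h\chi_N,h),N}\big]\longrightarrow\EQ\big[F(Y)L_T^{(a+h\chi,h)}\big].
\]
The law of $\Theta$ does not depend on $N$, so the limit equals $\mathbf E[F(Y)\Theta]$. These Laplace transforms determine the law of $(Y,B^H)$. The equation for $Y$ then determines $W$.
\end{proof}

We take $\mathbf P$ as the solution of \eqref{state}. Accordingly, the cost \eqref{cost} is
\[
J(u)=\EQ\Big[L_T^{\kappa^u}\Big(\int_0^Tf(t,X_t,u_t)\,dt+g(X_T)\Big)\Big].
\]

\begin{remark}
We do not claim uniqueness among all conceivable notions of solution. However, for integrands that are H\"older continuous of order greater than $1-H$, the integral in (ii) is the Young integral, since both are limits of the same Riemann sums. So for uncontrolled, time independent coefficients of class $C_b^2$ satisfying (H1), our solution has the law of the pathwise unique solution of \cite{GN}. For constant coefficients, the equivalence of $\PP^u$ and $\Q$ is Cheridito's theorem \cite{Ch}.
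\end{remark}

A rapidly oscillating control can gather information even when its average effect on the drift is zero. For this reason the relaxation has to keep track of $\kappa^\top\kappa$. A \emph{relaxed control} consists of a reference space with $d'\le d+m+1$, a progressive process $\mu$ of probability measures on $U$, and progressive processes $\hat\sigma\in\R^{d\times d'}$ and $\hat\kappa=(\hat a,\hat h)\in\R^{d'\times(1+m)}$ such that, with $X=x_0+\int\hat\sigma\,dY$,
\begin{equation}\label{relaxed}
\big(\hat\sigma\hat\sigma^\top,\ \hat\sigma\hat\kappa,\ \hat\kappa^\top\hat\kappa\big)_t
=\int_U\big(\sigma\sigma^\top,\ \sigma\kappa,\ \kappa^\top\kappa\big)(t,X_t,v)\,\mu_t(dv).
\end{equation}
Its cost is $J=\EQ[L^{\hat\kappa}_TF]$, where $F=\int_0^T\int_Uf(t,X_t,v)\mu_t(dv)dt+g(X_T)$. Every $u\in\U$ defines a relaxed control with $\mu_t=\delta_{u_t}$ and the same cost.

\begin{theorem}\label{T2}
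Let $H>3/4$, and let {\rm(H1)} and {\rm(H2)} hold. Then an optimal relaxed control exists, and its cost is $\inf_{u\in\U}J(u)$.
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the set of laws of $(X,M,\mu_t(dv)dt)$ solving the relaxed martingale problem for the classical controlled diffusion
\[
dX_t=\sigma(t,X_t,u_t)\,dY_t,\qquad dM_t=\kappa(t,X_t,u_t)^\top dY_t,\qquad (X_0,M_0)=(x_0,0).
\]
By \eqref{relaxed}, a relaxed control with $M=\int\hat\kappa^\top dY$ gives an element of $\mathcal R$ under $\Q$. Every element arises in this way, by the representation of continuous martingales as Brownian integrals. We use two known facts, valid for a compact control set and bounded continuous coefficients that are Lipschitz in the state. The set $\mathcal R$ is weakly compact \cite{ENJ}, and the laws given by controls adapted to the driving Brownian motion are dense in it (\cite[Theorem 2.10]{La}, with one particle).

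Put $J_N=\EQ[L_T^{\hat\kappa,N}F]$ for $N<\infty$. By \eqref{gauss}, $L_T^{\hat\kappa,N}$ is a continuous function of the values of $M$ and $\langle M\rangle$ at the grid points. Both $\langle M\rangle$ and $F$ are continuous functions of $(X,\mu)$. The products $L_T^{\hat\kappa,N}F$ are uniformly integrable, because of the $L^{1+\delta}$ bound and because every $\Q$-moment of $F$ is bounded on $\mathcal R$. So $J_N$ is a continuous function on $\mathcal R$.

By Lemma \ref{L2}(ii) and the same moment bounds, $J_N\to J$ uniformly over relaxed controls. Hence $J$ is also a continuous function on $\mathcal R$. Compactness and density complete the proof.
\end{proof}

\section{The Maximum Principle}

We first define the adjoint processes. Fix a reference space, a coefficient $\kappa=(a,h)$, and a random variable $F$ with finite $\Q$-moments of all orders. Take $N=\infty$, and let $\E$ be the expectation under $\PP=L_T^\kappa\Q$. Let $\mathbb H$ be the space of progressive processes in $L^2(dt\otimes\PP;\R^{d'})$. For $G\in L^2(\PP)$, define $\mathcal DG\in\mathbb H$ by
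\begin{equation}\label{D}
\E\Big[G\int_0^Te_t\cdot d\nu_t\Big]=\E\int_0^T\mathcal D_tG\cdot e_t\,dt,\qquad e\in\mathbb H .
\end{equation}
The map $\mathcal D$ is a contraction. On Wiener space, $\mathcal DG$ is the integrand in the martingale representation of $G$. For a vector $G$, the rows of $\mathcal D_tG$ correspond to its components. We write $A:A'=\operatorname{tr}(A^\top A')$.

The adjoint equation is
\begin{equation}\label{adjoint}
p_t=\mathcal D_tF-h_t\,\E^{\F_t}\int_t^TK(s,t)^\top h_s^\top p_s\,ds,\qquad
q(t,s)=\mathcal D_s[h_t^\top p_t]\quad(s<t).
\end{equation}
Its first part reads $(I+V^*)p=\mathcal DF$, where $V^*$ is the adjoint in $\mathbb H$ of the operator \eqref{V}. By \eqref{neumann}, it has a unique solution $p\in\mathbb H$, and then $\E\iint_{s<t}|q(t,s)|^2dsdt<\infty$. Define
\begin{align}
S_t&=\E^{\F_t}\int_t^T\!\!\int_s^T\Sigma_s(t,\tau)\,q(\tau,s)\,h_s\,\Sigma_s(s,t)\,d\tau\,ds,\notag\\
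r_t&=p_t\beta_t^\top+\int_t^Tq(s,t)^\top K(s,t)\,ds-h_t(S_t+S_t^\top).\label{r}
\end{align}
The process $r$ is adapted. By Lemma \ref{L1}, \eqref{holder} and the Cauchy--Schwarz inequality, its last two terms belong to $L^2(dt\otimes\PP)$. Since $\beta$ has moments of all orders, $r\in L^{3/2}(dt\otimes\PP)$.

\begin{lemma}\label{L3}
Let $\kappa^\varepsilon$ be uniformly bounded coefficients. Suppose that, as $\varepsilon\downarrow0$, we have $(\kappa^\varepsilon-\kappa)/\varepsilon\to(\dot a,\dot h)$ in every norm $\|\cdot\|_k$ and $(F^\varepsilon-F)/\varepsilon\to\dot F$ in every $L^k(\Q)$, $k<\infty$. Then
\[
\lim_{\varepsilon\downarrow0}\frac{\EQ[L_T^{\kappa^\varepsilon}F^\varepsilon]-\EQ[L_T^\kappa F]}{\varepsilon}
=\E\dot F+\E\int_0^T\big(p_t\cdot\dot a_t+r_t:\dot h_t\big)dt .
\]
\end{lemma}

\begin{proof}
Put $\dot c=\dot h^\top h+h^\top\dot h$. By Lemma \ref{L1} and \eqref{holder}, $(K^\varepsilon-K)/\varepsilon$ converges to
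\[
\dot K(t,s)=-\int_0^s\Sigma_s(t,\tau)\dot c_\tau\Sigma_s(\tau,s)\,d\tau,
\]
and the supremum of the error over $s<t$ tends to zero in every $L^k(\Q)$. Divide \eqref{difference} by $\varepsilon$. The estimates in the proof of Lemma \ref{L2}(ii) show that $(\theta^\varepsilon-\theta)/\varepsilon\to\dot\theta$ in every $\|\cdot\|_k$, where $\dot\theta$ solves the variation equation
\[
((I+V)\dot\theta)_t=\dot a_t+\dot h_t\beta_t+h_t\int_0^t\big(K(t,s)\dot h_s^\top+\dot K(t,s)h_s^\top\big)d\nu_s .
\]
Hence $\varepsilon^{-1}\log(L_T^{\kappa^\varepsilon}/L_T^\kappa)\to\int_0^T\dot\theta\cdot d\nu$ in every $L^k(\Q)$. By \eqref{log} and the $L^{1+\delta}$ bound,
\[
\varepsilon^{-1}(L_T^{\kappa^\varepsilon}-L_T^\kappa)\to L_T^\kappa\int_0^T\dot\theta\cdot d\nu\qquad\text{in }L^{1+\delta/2}(\Q).
\]
So the limit in the lemma is $\E\dot F+\E\int_0^T\mathcal D_tF\cdot\dot\theta_t\,dt$. By \eqref{adjoint} and \eqref{D}, the second term equals
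\begin{align*}
\E\int_0^Tp_t\cdot((I+V)\dot\theta)_t\,dt
={}&\E\int_0^T\big(p_t\cdot\dot a_t+p_t\beta_t^\top:\dot h_t\big)dt\\
&+\E\iint_{s<t}\big(q(t,s)^\top K(t,s)\big):\dot h_s\,ds\,dt\\
&+\E\iint_{s<t}\big(q(t,s)h_s\big):\dot K(t,s)\,ds\,dt .
\end{align*}
Substitute the formula for $\dot K$. Fubini's theorem applies by \eqref{holder}, and the last term becomes
\[
-\E\int_0^TS_\tau:\dot c_\tau\,d\tau=-\E\int_0^Th_\tau(S_\tau+S_\tau^\top):\dot h_\tau\,d\tau .
\]
In view of \eqref{r}, this proves the lemma.
\end{proof}

A spike of length $\varepsilon$ in $h$ changes the filter by a term of order $\sqrt\varepsilon$. The next lemma lets us avoid a second order expansion, although $L^\kappa$ depends on $h$ nonlinearly.

\begin{lemma}\label{L4}
Let $\kappa,\kappa'$ be coefficients, $0<\varepsilon<1$, and $E_n=\bigcup_{j<n}[jT/n,(j+\varepsilon)T/n)$. Put $\kappa^n=\kappa+\mathbf 1_{E_n}(\kappa'-\kappa)$ and $\kappa^\varepsilon=\kappa+\varepsilon(\kappa'-\kappa)$. If $F$ has finite $\Q$-moments of all orders, then
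\[
\lim_{n\to\infty}\EQ[L_T^{\kappa^n}F]=\EQ[L_T^{\kappa^\varepsilon}F].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L2}(i) and (ii), we may take $F$ bounded and replace $L^{\,\cdot}$ by $L^{\,\cdot,N}$ with $N<\infty$. By Lemma \ref{L2}(iii) and dominated convergence, we may also fix the path of $\xi^N$. We are then comparing the Girsanov measures of two bounded drifts. Their difference is $(\mathbf 1_{E_n}-\varepsilon)y$, where $y=a'-a+(h'-h)\xi^N$.

Let $\widetilde\PP$ be the measure with drift $a^\varepsilon+h^\varepsilon\xi^N$, and let $\widetilde W$ be its Brownian motion. Define $z$ from $F$ as in \eqref{D}, using $(\widetilde\PP,\widetilde W)$. The density $D^n$ of the other measure with respect to $\widetilde\PP$ solves $dD^n=(\mathbf 1_{E_n}-\varepsilon)D^ny\cdot d\widetilde W$. Therefore
\[
\widetilde\E[(D^n_T-1)F]=\int_0^T(\mathbf 1_{E_n}(t)-\varepsilon)\,\widetilde\E[D^n_t\,y_t\cdot z_t]\,dt .
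\]
The maps $t\mapsto D^n_t\in L^2(\widetilde\PP)$ are uniformly bounded and equicontinuous. Up to an arbitrarily small error, uniform in $n$, we may replace $t\mapsto y_t\cdot z_t$ by a continuous map into $L^2(\widetilde\PP)$. The expectations are then equicontinuous in $t$. Since $\mathbf 1_{E_n}-\varepsilon$ has mean zero on each interval $[jT/n,(j+1)T/n)$, the integral tends to zero.
\end{proof}

Given $u\in\U$, let $(p,q,r)$ be defined by \eqref{adjoint} and \eqref{r}, with $\kappa=\kappa^u$ and $F=\int_0^Tf(t,X_t,u_t)dt+g(X_T)$. The Hamiltonian is
\[
\Ham(t,x,v)=f(t,x,v)+p_t\cdot(\sigma^{-1}b)(t,x,v)+r_t:(\sigma^{-1}\gamma)(t,x,v).
\]
For a relaxed control, $(p,q,r)$ is defined in the same way from $\hat\kappa$ and its total cost $F$.

\begin{theorem}\label{T3}
Let $H>3/4$, let {\rm(H1)} hold, and let $\sigma$ be independent of $u$.
\begin{enumerate}
\item[(i)] If $u\in\U$ is optimal, then
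\[
\Ham(t,X_t,u_t)=\min_{v\in U}\Ham(t,X_t,v),\qquad\text{a.e. }t,\ \text{a.s.}
\]
\item[(ii)] For every $\epsilon_0>0$ there is $u\in\U$ such that
\[
J(u)\le\inf_\U J+\epsilon_0,\qquad
\E\int_0^T\Big(\Ham(t,X_t,u_t)-\min_{v\in U}\Ham(t,X_t,v)\Big)dt\le\epsilon_0 .
\]
\item[(iii)] For an optimal relaxed control, put $O_t=\sigma(t,X_t)^{-1}\hat\sigma_t$. Then, for a.e. $t$, a.s.,
\begin{multline*}
\int_Uf(t,X_t,v)\mu_t(dv)+p_t\cdot\hat a_t+r_t:\hat h_t\\
\le\min_{v\in U}\big\{f(t,X_t,v)+O_tp_t\cdot a(t,X_t,v)+O_tr_t:h(t,X_t,v)\big\}.
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{proof}
The functional $X$ does not depend on the control. Let $u,v\in\U$, and let $u^n$ equal $v$ on $E_n$ and $u$ elsewhere. Put $\dot F=\int_0^T(f(t,X_t,v_t)-f(t,X_t,u_t))dt$. The total cost of $u^n$ converges to $F+\varepsilon\dot F$ pathwise, hence in every $L^k(\Q)$. By Lemma \ref{L4},
\[
\lim_{n\to\infty}J(u^n)=\EQ\big[L_T^{\kappa^u+\varepsilon(\kappa^v-\kappa^u)}(F+\varepsilon\dot F)\big].
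\]
Then Lemma \ref{L3} gives
\begin{equation}\label{variation}
\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\frac{J(u^n)-J(u)}\varepsilon
=\E\int_0^T\big(\Ham(t,X_t,v_t)-\Ham(t,X_t,u_t)\big)dt .
\end{equation}
If $u$ is optimal, this is nonnegative. Take $v$ equal to a point of a countable dense subset of $U$ on an arbitrary progressive set, and equal to $u$ elsewhere. Continuity of $\Ham$ in $v$ gives (i).

For (ii), equip $\U$ with the complete metric $\mathsf d(u,v)=(dt\otimes\Q)\{u\ne v\}$. By Lemma \ref{L2}, $J$ is bounded and continuous. Ekeland's principle \cite{Ek} gives an $\epsilon_0$-optimal $u$ such that $J(v)\ge J(u)-\epsilon_0\mathsf d(u,v)/T$ for all $v$. Since $\mathsf d(u,u^n)\le\varepsilon T$, the right side of \eqref{variation} is at least $-\epsilon_0$. Choose for $v$ a measurable minimizer of $\Ham$.

For (iii), \eqref{relaxed} gives $OO^\top=I$. So for any progressive $U$-valued $v$, the triple $(\delta_{v_t},\hat\sigma_t,O_t^\top\kappa(t,X_t,v_t))$ satisfies \eqref{relaxed} with the same $X$. Use it on $E_n$ and the optimal triple elsewhere. This is a relaxed control, and the proof of (i) applies with $\hat\kappa$ and $O^\top\kappa(\cdot,X,v)$ in place of $\kappa^u$ and $\kappa^v$.
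\end{proof}

\begin{remark}
The term $p\beta^\top$ in \eqref{r} is the gain from acting on the present forecast of the fractional noise. The other two terms measure the effect of the control on later forecasts. They take the place of the Malliavin trace in \cite{HHS,HL}. Because $K$ is square integrable, they are defined for every square integrable $q$, and this is why no differentiability of the control is needed.
\end{remark}

Now we let the control enter all three coefficients. Write $\sigma^j$ for the $j$-th column of $\sigma$. All derivatives below are evaluated at $(t,X_t,u_t)$.

\begin{theorem}\label{T4}
Let $H>3/4$, let {\rm(H1)} and {\rm(H3)} hold, and let $u\in\U$ be optimal. Put $L=L^{\kappa^u}$. For some $\varpi>1$, the backward equation
\begin{equation}\label{BSDE}
-d\pi_t=\Big(L_t\Ham_x+\sum_{j=1}^d(\sigma^j_x)^\top\chi^j_t\Big)dt-\sum_{j=1}^d\chi^j_t\,dY^j_t,\qquad \pi_T=L_Tg_x(X_T),
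\end{equation}
has a unique solution with $\sup_t|\pi_t|$ and $\|\chi\|_{L^2(0,T)}$ in $L^\varpi(\Q)$. For a.e. $t$, a.s.,
\[
\Big(L_t\Ham_u+\sum_{j=1}^d(\sigma^j_u)^\top\chi^j_t\Big)\cdot(v-u_t)\ge0\qquad\text{for all }v\in U .
\]
\end{theorem}

\begin{proof}
We have $\Ham_x\in L^{3/2}(dt\otimes\PP)$ and $\sup_t\E L_t^\delta<\infty$. So for $\varpi$ close to $1$,
\[
\EQ\int_0^T|L_t\Ham_x|^\varpi dt=\E\int_0^TL_t^{\varpi-1}|\Ham_x|^\varpi dt<\infty,
\]
and likewise $L_Tg_x(X_T)\in L^\varpi(\Q)$. A Lipschitz backward equation whose terminal value and time integrated free term are in $L^\varpi$, $\varpi>1$, has a unique solution in the stated class \cite[Theorem 4.2]{BDHPS}.

Let $v\in\U$ and $u^\varepsilon=u+\varepsilon(v-u)$. By the usual differentiability of the It\^o equation \eqref{XY}, we have $\sup_t|(X^\varepsilon_t-X_t)/\varepsilon-\dot X_t|\to0$ in every $L^k(\Q)$, where
\[
d\dot X_t=\sum_j\big(\sigma^j_x\dot X_t+\sigma^j_u(v_t-u_t)\big)dY^j_t,\qquad\dot X_0=0 .
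\]
So Lemma \ref{L3} applies to $\kappa^{u^\varepsilon}$, and optimality gives
\[
0\le\EQ\Big[L_Tg_x(X_T)\cdot\dot X_T+\int_0^TL_t\big(\Ham_x\cdot\dot X_t+\Ham_u\cdot(v_t-u_t)\big)dt\Big].
\]
Apply It\^o's formula to $\pi_t\cdot\dot X_t$. The stochastic integrals are martingales, since $\sup_t|\dot X_t|$ has moments of all orders. The inequality becomes
\[
0\le\EQ\int_0^T\Big(L_t\Ham_u+\sum_j(\sigma^j_u)^\top\chi^j_t\Big)\cdot(v_t-u_t)\,dt .
\]
We conclude as in Theorem \ref{T3}(i).
\end{proof}

\section{Linear quadratic case}

In this section $d=m=1$ and $H\in(1/2,1)$. Let $W=\rho B+\sqrt{1-\rho^2}\,B'$, where $\rho\in[-1,1]$, $B$ is the underlying Brownian motion in \eqref{MG}, and $B'$ is an independent Brownian motion. The case $\rho=1$ is the mixed noise of \cite{HL}. For a fixed $R>0$, consider
\begin{equation}\label{LQ}
dX_t=dW_t+u_t\,dB^H_t,\qquad X_0=0,\qquad J(u)=\E\int_0^T(X_t^2+Ru_t^2)\,dt .
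\end{equation}
A \emph{sampled feedback} is constant on the intervals of a finite deterministic partition. On each interval, its value is a $[-1,1]$-valued Borel function of the path of $X$ up to the left endpoint. For such a control, \eqref{LQ} is solved uniquely interval by interval, for every $H$ and $\rho$. Let $\Val(H,\rho)$ be the infimum of $J$ over sampled feedbacks.

We need a bounded drift that imitates reflection at $\pm1$, which is the optimal policy in the singular control problem of \cite{Ka} with cost $z^2$ and price $4/3$.

\begin{lemma}\label{L5}
For every $\varepsilon>0$ there is a bounded, odd, Lipschitz function $\alpha$ such that the solution of $dZ_t=\alpha(Z_t)dt+dW_t$, $Z_0=0$, satisfies
\[
\sup_{t\ge0}\E Z_t^2<\infty,\qquad
\lim_{t\to\infty}\frac1t\,\E\int_0^t\Big(Z_s^2+\frac43|\alpha(Z_s)|\Big)ds\le1+\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $\alpha(z)=-\operatorname{sgn}(z)\min\{\Gamma^2(|z|-1)^+,\Gamma\}$ with $\Gamma\ge1$. The generator maps $\cosh z$ to a function bounded by $C-\frac14\cosh z$, so $\sup_t\E\cosh Z_t<\infty$. The invariant density $\mathsf m$ is proportional to $\exp(2\int_0^z\alpha)$. Since $\mathsf m'=2\alpha\mathsf m$, we have $\int|\alpha|\mathsf m\,dz=\mathsf m(0)$. By the ergodic theorem, the limit equals $\int z^2\mathsf m\,dz+\frac43\mathsf m(0)$. As $\Gamma\to\infty$, dominated convergence shows that this tends to $\frac13+\frac23=1$.
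\end{proof}

For $\ell>0$, Brownian scaling shows that the solution of
\begin{equation}\label{ideal}
d\bar X_t=\bar\alpha_t\,dt+dW_t,\qquad \bar\alpha_t=\ell^{-1}\alpha(\bar X_t/\ell),\qquad \bar X_0=0,
\end{equation}
has the law of $(\ell Z_{t/\ell^2})$. Hence, as $\ell\downarrow0$,
\begin{equation}\label{idealcost}
\sup_t\E\bar X_t^2\le C\ell^2,\qquad
\E\int_0^T\Big(\bar X_t^2+\frac43\ell^3|\bar\alpha_t|\Big)dt\le(1+\varepsilon+o(1))\,T\ell^2 .
\end{equation}

\begin{theorem}\label{T5}
\begin{enumerate}
\item[(i)] If $1/2<H\le3/4$ or $\rho\ne0$, there are sampled feedbacks $u^n$, with states $X^n$, such that
\[
\|u^n\|_\infty+\sup_{t\le T}\E|X^n_t|^2\to0 .
\]
Thus $\Val(H,\rho)=0$, and this value is not attained.
\item[(ii)] If $H>3/4$, then $\Val(H,0)>0$. Moreover,
\[
\lim_{H\downarrow3/4}\frac{\Val(H,0)}{(4H-3)^{1/3}}=T\,(2R)^{2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
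The controller will probe on the even intervals of a fine grid and act on the odd ones. Put $\Delta=T/n$ and $I_j=(j\Delta,(j+1)\Delta]$. Write $W_{[j]}$ and $B^H_{[j]}$ for the increments over $I_j$.

If $\rho\ne0$, set $i_n=1$ and $\epsilon_n=0$. If $\rho=0$ and $H\le3/4$, set $i_n=\lceil\log n\rceil$ and $\epsilon_n=(\log i_n)^{-1/4}$. For odd $i\le i_n$, choose positive $w_i$ proportional to $i^{-1/2}$ with $\sum_iw_i^2=1$. For odd $j$ with $i_n\le j<n$, define
\[
G_j=\Delta^{-1/2}\sum_iw_i\big(W_{[j-i]}+\epsilon_nB^H_{[j-i]}\big).
\]
The kernel $\phi$ defines a bounded operator on $L^2(0,T)$, and $\sum_iw_i\le\sqrt{i_n}$. Therefore, for real numbers $y_j$,
\begin{equation}\label{gram}
\E G_j^2\le C,\qquad \E\Big|\sum_jy_jG_j\Big|^2\le Ci_n\sum_jy_j^2 .
\end{equation}

We claim that $\min_j|\E[G_jB^H_{[j]}]|/\Delta\to\infty$. Below, $c_0$ denotes positive constants independent of $n$ and $j$. If $\rho\ne0$, then \eqref{MG} gives $\partial_tZ_H(t,s)\ge c_H(t-s)^{H-3/2}$, so $|\E[G_jB^H_{[j]}]|\ge c_0\Delta^H$. If $\rho=0$ and $H\le3/4$, then $\phi(t,s)\ge c_0|t-s|^{-1/2}$, so
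\[
\E[G_jB^H_{[j]}]\ge c_0\epsilon_n\Delta\sum_iw_ii^{-1/2}\ge c_0\Delta(\log i_n)^{1/4}.
\]
This proves the claim.

Gaussian integration by parts gives $\E[B^H_{[j]}\sin G_j]=\E[G_jB^H_{[j]}]e^{-\E G_j^2/2}$. Hence the numbers $\lambda_j=2\Delta/\E[B^H_{[j]}\sin G_j]$ satisfy $\lambda^*=\max_j|\lambda_j|\to0$. Let $v^n=\lambda_j\sin G_j$ on $I_j$ for odd $j\ge i_n$, and let $v^n=0$ elsewhere. Put $\Pi^n_t=\int_0^tv^n\,dB^H$.

At grid points, $|\E\Pi^n_t-t|\le(i_n+2)\Delta$. We bound the variance by the Gaussian Poincar\'e inequality. Differentiating the factors $B^H_{[j]}$ contributes at most $C(\lambda^*)^2T^{2H}$, because these increments are positively correlated. Differentiating the factors $\sin G_j$ contributes at most $C(\lambda^*)^2i_nn\Delta^{2H}$, by \eqref{gram}. Both terms tend to zero. Within a grid interval, $\Pi^n$ changes by at most $\lambda^*\Delta^H$ in $L^2$. Thus
\begin{equation}\label{clock}
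\sup_{t\le T}\E|\Pi^n_t-t|^2\to0 .
\end{equation}

Fix $\alpha$ from Lemma \ref{L5}, a number $\ell>0$ and an integer $n_0$. Let $\underline t$ be the last point of the grid $\{iT/n_0\}$ before $t$, and let $n$ run through the multiples of $n_0$. Define
\[
u_t=\epsilon_n\ \text{ on the even intervals},\qquad
u_t=\ell^{-1}\alpha(X_{\underline t}/\ell)\,v^n_t\ \text{ on the odd intervals}.
\]
On an even interval, the increment of $X$ is $W_{[j]}+\epsilon_nB^H_{[j]}$. So each $G_j$ is a function of the past of $X$. Also $\|u\|_\infty\to0$, hence $u$ is a sampled feedback for large $n$.

The even intervals contribute at most $\epsilon_nT^H$ to the $L^2$ norm of $\int_0^tu\,dB^H$. Applying \eqref{clock} on each of the $n_0$ coarse intervals, we get
\[
X_t=W_t+\int_0^t\ell^{-1}\alpha(X_{\underline s}/\ell)\,ds+o(1)
\]
in $L^2$, uniformly in $t$. By Gronwall's lemma, $X$ converges in the same sense to the Euler scheme of \eqref{ideal}. Let $n_0\to\infty$ and then $\ell\to0$. By \eqref{idealcost}, a diagonal sequence has the required property. Finally, zero cost would force both $u=0$ and $X=0$, whereas $u=0$ gives $X=W$.
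\end{proof}

\begin{proof}[Proof of (ii)]
Section 3 applies with $X=Y$, $a=0$ and $h=u$. For a sampled feedback, the solution in Theorem \ref{T1} is the elementary one, since the latter is pathwise unique. Sampled feedbacks are dense in $\U$ for every $\|\cdot\|_k$. By Lemma \ref{L2} and Theorem \ref{T2}, the value $\Val=\Val(H,0)$ is therefore both $\inf_\U J$ and the minimum over relaxed controls.

From now on, constants are independent of $H\in(3/4,1)$. We have $\phi(t,s)\le C|t-s|^{-1/2}$. With $\psi=\phi$ and $c=u^2\mathbf 1_{[0,s]}$, formula \eqref{column} gives
\[
\Sigma^c(\cdot,s)-\psi_s=-(I+\Psi c)^{-1}\Psi c\,\psi_s,\qquad \|(I+\Psi c)^{-1}\|\le1+\|\Psi\|\le C .
\]
Moreover, $|\Psi c\,\psi_s(t)|\le C(1+|\log|t-s||)$. Hence, for every control,
\begin{equation}\label{Kphi}
\int_s^T|K(t,s)-\phi(t,s)|^2dt\le C .
\end{equation}

\emph{The lower bound.} By \eqref{Kphi},
\[
\|K(\cdot,s)\|_{L^2(s,T)}\le\Lambda_+:=H(2H-1)T^{\eta/2}\eta^{-1/2}+C .
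\]
Under $\PP^u$ we have $dX=\theta\,dt+d\nu$ with $\theta=u\beta$. The It\^o isometry gives $\E\int_0^T\beta^2dt\le\Lambda_+^2\E\int_0^Tu^2dt$, and so
\[
\E\int_0^T|\theta_t|\,dt\le\Lambda_+\,\E\int_0^Tu_t^2\,dt .
\]
Define $\ell_+$ by $\frac43\ell_+^3=R/\Lambda_+$. Then $J(u)\ge\E\int_0^T(X^2+\frac43\ell_+^3|\theta|)dt$.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=2(\ell_+^2-x^2)^+$, so that $|\varphi'|\le\frac43\ell_+^3$. For $t\le T$, It\^o's formula gives
\[
\tfrac43\ell_+^3\,\E|X_t|\ge\E\varphi(X_t)\ge\E\int_0^t\Big(\ell_+^2-X_s^2-\tfrac43\ell_+^3|\theta_s|\Big)ds\ge\ell_+^2t-J(u).
\]
Average over $t\in[T-\varepsilon,T]$, where $0<\varepsilon<T$, and take the infimum over $u$. We obtain
\[
\ell_+^2(T-\varepsilon)\le\Val+\tfrac43\ell_+^3(\Val/\varepsilon)^{1/2}.
\]
In particular $\Val>0$. As $H\downarrow3/4$, we have $\Lambda_+\sim\frac38\eta^{-1/2}$, so $\ell_+^2\sim(2R)^{2/3}\eta^{1/3}$. Since $\Val\le J(0)=T^2/2$ and $\varepsilon$ is arbitrary,
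\[
\liminf_{H\downarrow3/4}\eta^{-1/3}\Val\ge T(2R)^{2/3}.
\]

\emph{The upper bound.} Fix $\varepsilon>0$. Constants may now depend on $\varepsilon$. For $H$ close to $3/4$, put
\[
\tau=\eta^3,\qquad \Lambda=H(2H-1)\tau^{\eta/2}\eta^{-1/2},\qquad \tfrac43\ell^3=R/\Lambda .
\]
Then $\Lambda\sim\frac38\eta^{-1/2}$, $\ell^2\sim(2R)^{2/3}\eta^{1/3}$, and $\tau$ is of order $\ell^{18}$.

We construct the control from the innovation. Let $\nu$ be a two-sided Brownian motion under a probability $\PP$, with the filtration of its increments. Consider the stationary processes $w$ for which $w_t$ is a fixed square integrable functional of $(\nu_{t+s}-\nu_t)_{s\le0}$. Give them the inner product $\langle w,w'\rangle=\E[w_0w'_0]$. By the choice of $\Lambda$, the operator
\[
(\T w)_t=\Lambda^{-1}\int_{t-\tau}^t\phi(t,s)w_s\,d\nu_s
\]
is an isometry. The process $\T^j1$ lies in the $j$-th Wiener chaos, so these processes are orthonormal. Hence $\tilde w^\pm=n^{-1/2}\sum_{j=1}^n(\pm\T)^j1$ satisfies
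\[
\langle\tilde w^\pm,\tilde w^\pm\rangle=1,\qquad\langle\tilde w^\pm,\T\tilde w^\pm\rangle=\pm(1-1/n).
\]
Hypercontractivity gives $\E(\tilde w^\pm_0)^4\le9^n$. So truncating $\tilde w^\pm$ at level $A$ changes it by at most $3^n/A$ in norm. Choose $n$ large and then $A$ large, both depending only on $\varepsilon$, and multiply by a constant close to $1$. We obtain processes $w^\pm$ with
\begin{equation}\label{w}
|w^\pm|\le C,\qquad \E(w^\pm_t)^2\le1+\varepsilon,\qquad \E[w^\pm_t(\T w^\pm)_t]=\pm1,\qquad \E(\T w^\pm)_t^4\le C .
\end{equation}
Both $w^\pm_t$ and $(\T w^\pm)_t$ depend only on the increments of $\nu$ in $[t-\tau',t]$, where $\tau'=(n+1)\tau$.

Let $\bar X$ solve \eqref{ideal} with $\nu$ in place of $W$, and put $\bar\alpha_t=0$ for $t\le0$. Let $\bar\alpha^\pm$ be the positive and negative parts of $\bar\alpha$. Define
\[
y^\pm_t=(\bar\alpha^\pm_t/\Lambda)^{1/2},\qquad u_t=y_t^+w_t^++y_t^-w_t^- .
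\]
Then $|u|\le C\ell\le1$ for $H$ close to $3/4$. Build $K$ from $c=u^2$, and set
\[
\beta_t=\int_0^tK(t,s)u_s\,d\nu_s,\qquad X_t=\nu_t+\int_0^tu_s\beta_s\,ds .
\]
As in Lemma \ref{L2}(i), the stochastic exponential of $-\int u\beta\,d\nu$ is a martingale. It defines a measure $\Q$ under which $Y=X$ is a Brownian motion. Equation \eqref{filter} holds, and $\PP=L_T^{(0,u)}\Q$. So we have a relaxed control with $\mu_t=\delta_{u_t}$, and its cost is at least $\Val$.

We now compare $X$ with $\bar X$. For $|t-s|\le\tau'$,
\begin{equation}\label{slow}
\|\bar\alpha_t-\bar\alpha_s\|_{L^4}\le C\ell^{-2}\tau^{1/2}\le C\ell^7,\qquad
\|y^\pm_t-y^\pm_s\|_{L^4}\le C\ell^5 .
\end{equation}
Make three changes in the integral defining $\beta_t$, and measure the errors in $L^2(dt\otimes\PP)$. Replacing $K$ by $\phi$ costs $C\ell$, by \eqref{Kphi}. Discarding the times $s<t-\tau$ costs $C\ell|\log\tau|^{1/2}$, since $\phi^2\le C/(t-s)$. Replacing $y^\pm_s$ by $y^\pm_{t-\tau}$, and then by $y^\pm_t$ outside the integral, costs $C\Lambda\ell^5\le C\ell^2$, by \eqref{w} and \eqref{slow}. Thus
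\[
\beta=\Lambda\big(y^+\T w^++y^-\T w^-\big)+\mathcal E,\qquad
\|\mathcal E\|_{L^2(dt\otimes\PP)}\le C\ell|\log\ell|^{1/2}.
\]
Since $y^+y^-=0$, it follows that
\[
u\beta-\bar\alpha=\bar\alpha^+(w^+\T w^+-1)+\bar\alpha^-(w^-\T w^-+1)+u\mathcal E .
\]
In the first two terms, replace $\bar\alpha^\pm_t$ by $\bar\alpha^\pm_{t-\tau'}$. The error is at most $C\ell^7$ in $L^2$. By \eqref{w}, the resulting terms are centered given $\F_{t-\tau'}$, so their values at times more than $\tau'$ apart are orthogonal. Their time integrals therefore have $L^2$ norm at most $C\ell^{-1}\tau^{1/2}\le C\ell^8$. We conclude that
\[
\sup_{t\le T}\|X_t-\bar X_t\|_{L^2}\le C\ell^2|\log\ell|^{1/2}=o(\ell).
\]
The same replacement, together with independence, gives
\[
R\,\E u_t^2=\tfrac43\ell^3\,\E\big[\bar\alpha^+_t(w^+_t)^2+\bar\alpha^-_t(w^-_t)^2\big]
\le\tfrac43\ell^3(1+\varepsilon)\E|\bar\alpha_t|+C\ell^{10}.
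\]
By \eqref{idealcost}, $\Val\le(1+\varepsilon)^2T\ell^2+o(\ell^2)$. Letting $H\downarrow3/4$ and then $\varepsilon\downarrow0$ completes the proof of Theorem \ref{T5}.
\end{proof}

\begin{remark}
Under Wiener measure, $\int_0^TX_t^2dt>0$ almost surely. So in case (i), the laws of the controlled states are not uniformly absolutely continuous with respect to it. This is the property on which Sections 3 and 4 rest, and it is lost for $H\le3/4$ and for every $\rho\neq0$, even if the controls are required to be arbitrarily small. In particular, for the noise of \cite{HL}, problem \eqref{LQ} has no optimal control in any class of controls containing the sampled feedbacks.
\end{remark}

\end{document}
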